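# Provably Learning Every View at Any Depth with Standard Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that Mixup learns diverse features in a nonlinear model fix the mixing weight and follow a particular two-layer network from a particular initialization. We show that, with the usual Beta-distributed weight, feature diversity is a property of the loss itself. We consider data with any number of conditionally independent views, each of which suffices for classification, and models that sum arbitrary functions of the views. Under low noise, a demixing condition and a small amount of label smoothing, every near-minimizer of the Mixup cross-entropy learns every view. We also identify the contribution of each view to the prediction: it is that view's share of the precision with which the mixing weight can be estimated. Stochastic gradient descent reaches such a model in polynomial time, for encoders of any depth supplemented by a random ReLU layer. In contrast, unmixed training, Midpoint Mixup and Mixup with a fixed weight have essentially optimal solutions that use only one view, and training can stay at them for exponentially long.

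## 1. Introduction

A class can often be recognized from several different features, or *views*. Empirical risk minimization (ERM) has little reason to learn more than one of them, since one already makes the loss small. This failure has been proved for convolutional networks (Allen-Zhu & Li, 2023) and for multi-modal networks (Huang et al., 2022).

Mixup (Zhang et al., 2018) trains on mixtures $\lambda x+(1-\lambda)x'$ with correspondingly mixed labels. Chidambaram, Wang, Wu and Ge (2023) proved that Midpoint Mixup, where $\lambda=1/2$, can repair the failure. Their theorem concerns two views with mirrored coefficients and a two-layer network with a smoothed ReLU activation. They ask about more general mixing distributions.

Behind this lies a broader question. Mixup is used with a random $\lambda$ and with many different deep architectures. Is there a reason for it to learn all views that does not depend on the network or on where training starts? If so, how much does it rely on each view?

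Our answer begins with the observation that a random $\lambda$ turns classification into estimation. Views that are redundant for identifying the class are not redundant for estimating $\lambda$, because each is an independent noisy measurement of it. We show that this determines how a well-trained model uses the views of *unmixed* inputs, including combinations of views that never occur in training.

### 1.1 Main Contributions

We study *additive* models $g(x)=\sum_\ell g_\ell(x_\ell)$, whose branches $g_\ell$ are arbitrary functions. These include late-fusion networks and patchwise networks with average pooling, of any depth and with any activation.

Our main result, Theorem 4.6, describes all near-minimizers of the Mixup cross-entropy for $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha\le1$. Every branch determines the class on its own, and supplies an explicit positive fraction of the log-odds. With two classes, or with symmetric classes, the model acts as a weighted vote of single-view classifiers. The features of a class may follow any distribution on a set that satisfies a geometric demixing condition.

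Theorem 4.5 shows that the mixing distribution is responsible. If it omits an interval, the contributions of the views can be changed arbitrarily with essentially no effect on training. Thus, for expressive models, standard Mixup has a guarantee that label smoothing and Midpoint Mixup lack.

Proposition 4.7 shows that no near-optimal model, additive or not, can ignore a view. Theorem 4.8 gives polynomial-time training, even from a model that already classifies perfectly using one view.

### 1.2 Related Work

**Mixup.** Besides Chidambaram et al. (2023), Zou et al. (2023) prove a feature learning benefit for Mixup, using a fixed $\lambda$ and a two-layer quadratic network. Oh & Yun (2023) study the sample complexity of Mixup for linear classifiers. Oh & Yun (2024) show that CutMix equalizes the contributions of patches in a two-layer network.

The closest work in spirit is Chidambaram & Ge (2025), to whom we owe the view of Mixup as variance minimization. They prove that linear models trained with Mixup or label smoothing favor low-variance features. For nonlinear models they bound the loss by the output variance, but do not determine which features are used. We determine this, and find that the two methods then behave differently. Tokozume et al. (2018) had argued informally that predicting a mixing ratio improves Fisher's criterion. Our demixing condition is a stronger, quantitative relative of the no-collinearity assumption of Chidambaram et al. (2022).

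**Additive models and estimation.** Conditionally independent views go back to Blum & Mitchell (1998). Dong & Ma (2023) show that additive models extrapolate when the joint law of their inputs is well connected. Our Section 3 can be read as saying that Mixup creates this connectivity. We also use classical ideas: noise as a gradient penalty (Bishop, 1995), inverse-variance combination (Bates & Granger, 1969), the estimator of Pitman (1939), and the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

## 2. Background on Mixup

Let $(x,y)$ and $(x',y')$ be independent examples with labels in $[k]$, and draw $\lambda$ from a mixing distribution on $[0,1]$. The mixed input, mixed label and target are

$$z=\lambda x+(1-\lambda)x',\qquad Y=\lambda e_y+(1-\lambda)e_{y'},\qquad t=(1-\tau)Y+\tfrac{\tau}{k}\mathbf 1 .$$

The parameter $\tau\in(0,1/2]$ is the amount of label smoothing. Equivalently, one may use the unsmoothed loss with labels that are resampled uniformly with probability $\tau$. Up to a constant, the Mixup cross-entropy of a model $g$ is

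$$J(g)=\mathbb E\,\mathrm{KL}\big(t\,\|\,\mathrm{softmax}\,g(z)\big).$$

Taking $\lambda\in\{0,1\}$ gives ERM with label smoothing, and taking $\lambda=1/2$ gives Midpoint Mixup.

When working with $J$, we identify logit vectors that differ by a multiple of $\mathbf 1$, and measure them by the Euclidean norm $|\cdot|$ of the representative with zero sum. The ideal logits are $\eta=\log t$. On an unmixed point of class $y$ they equal $Me_y$, where $M=\log(1+k(1-\tau)/\tau)>1$.

## 3. Motivating Continuous Mixing: The Square Loss

We first illustrate the mechanism for $J_{\rm sq}(g)=\mathbb E|g(z)-Y|^2$. This section places no restriction on the noise level and does not use the demixing condition.

**Definition 3.1 (Multi-View Data).** For each class $y\in[k]$ and view $\ell\in[L]$, let $\pi_{y,\ell}$ be a distribution on the unit ball of $\mathbb R^d$. The points of its support are called *features*. To generate $(x,y)$, draw $y$ uniformly and then, independently for each $\ell$, set

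$$x_\ell=u_\ell+\sigma_\ell\xi_\ell,\qquad u_\ell\sim\pi_{y,\ell},\quad \xi_\ell\sim\mathcal N(0,I_d).$$

All models are measurable and grow at most linearly. For an additive model, write $G_\ell(y)=\mathbb E[g_\ell(x_\ell)\mid y]$.

**Proposition 3.2.** Suppose that an affine map $P$ sends the class means of view $\ell$ to $e_1,\dots,e_k$. If $g$ ignores view $\ell$ and has positive loss, then some convex combination of $g$ and $P$ has loss $\big(J_{\rm sq}(g)^{-1}+J_{\rm sq}(P)^{-1}\big)^{-1}$.

**Proof Sketch.** The errors of $g$ and $P$ are uncorrelated.

A view can therefore be dropped only if the other views already achieve almost zero loss. This is possible when $\lambda$ takes a few separated values, because a model can round away the noise. With a continuous $\lambda$ there is nothing to round to.

**Proposition 3.3.** Suppose that $\lambda$ has a density bounded below by $\rho_0>0$. If two additive models $g,\tilde g$ are within $\epsilon$ of the best additive square loss, then for all $\ell,y,y'$,

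$$\big|G_\ell(y)-G_\ell(y')-\tilde G_\ell(y)+\tilde G_\ell(y')\big|^2\le \frac{4\epsilon k^2}{\rho_0}\Big(\frac{8}{\sigma_\ell^2}+2d\Big).$$

In particular, if two views have the same class-conditional laws up to an invertible linear map, their differences $G_\ell(y)-G_\ell(y')$ agree to this precision.

**Proof Sketch.** A branch can change along the path from $y'$ to $y$ only by responding to the noise on that path. The resulting variances add over the views, so they cannot cancel.

Full proofs are in Appendix C. Proposition 3.3 says that the loss fixes the contribution of every view. We now compute these contributions for the cross-entropy, without assuming any symmetry between views.

## 4. Analyzing Mixup on General Multi-View Data

### 4.1 General Multi-View Data Setup

A single large parameter $K$ bounds the size and conditioning of the problem.

**Definition 4.1 (Stable Demixing).** Let $\bar z=\lambda u+(1-\lambda)u'$ and $\bar z_1=\lambda_1u_1+(1-\lambda_1)u_1'$ be any two mixtures of features of one view, with mixed labels $Y$ and $Y_1$. We require:

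1. $|Y-Y_1|\le K|\bar z-\bar z_1|$.
2. If $u,u_1$ belong to one class and $u',u_1'$ to another, then $|\lambda u-\lambda_1u_1|\le K|\bar z-\bar z_1|$.

For example, let the classes occupy orthogonal subspaces, with unit-norm features whose inner products are at least $-1/2$. Then $Y$ is the normalized vector of norms of the components of $\bar z$, and the condition holds with $K=8$. The distributions within the classes are otherwise arbitrary, and the classes need not be linearly separable. The condition also holds, for some $K$, for any finite set of distinct features in which every four are affinely independent.

We speak of the *finite case* when each view has at most $K$ features, at mutual distance at least $1/K$.

**Definition 4.2 (Weight of a View).** Fix $y\ne y'$, and let $q_\lambda$ be the density of $z_\ell$ given $(y,y',\lambda)$. The estimate of $\lambda$ from view $\ell$ and its mean squared error are

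$$\psi_\ell(v)=\frac{\int_0^1\lambda q_\lambda(v)\,d\lambda}{\int_0^1q_\lambda(v)\,d\lambda},\qquad c_\ell(\lambda)=\int(\psi_\ell-\lambda)^2q_\lambda .$$

The *weight* of view $\ell$ is its share of the total precision, averaged along the path:

$$w_\ell(\lambda)=\frac{1/c_\ell(\lambda)}{\sum_j1/c_j(\lambda)},\qquad W_\ell(y,y')=\frac1{2M}\int_0^1w_\ell(\lambda)\,\frac{d}{d\lambda}\log\frac{t_y}{t_{y'}}\,d\lambda .$$

The data is *balanced* if $k=2$, or if the functions $w_\ell$ are the same for all ordered pairs of classes.

The weights sum to one and are symmetric in $y,y'$. In the finite case, Lemma A.3 shows that they are asymptotically proportional to $1/\mathbb E[\sigma_\ell^2/|u_\ell-u_\ell'|^2]$.

The data is balanced whenever, in each view, any ordered pair of classes can be carried to any other by an orthogonal map. One orthonormal feature per class and view is an example. Balance does not require different views to resemble each other.

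**Assumption 4.3 (Choice of Hyperparameters).** The mixing distribution is $\mathrm{Beta}(\alpha,\alpha)$ for a fixed $\alpha\in(0,1]$. Let $C_0$ be a sufficiently large constant depending on $\alpha$, let $C_1$ be any constant, and let $K$ be sufficiently large in terms of these. The data satisfies Definition 4.1, and

$$k,L,d\le K,\qquad \sigma/K\le\sigma_\ell\le\sigma,\qquad K^{-C_1}\le\sigma\le(\tau/K)^{C_0}.$$

Either the data is balanced or $\tau\le K^{-C_0}$. Models and their branches are bounded by $e^{O(K)}(1+|z|)$.

**Discussion of Hyperparameter Choices.** The range of $\alpha$ includes the values that Zhang et al. (2018) recommend for ImageNet and use for CIFAR. Small noise ensures that each view suffices for classification. Balanced data allows constant smoothing, such as $\tau=0.1$. For general data we ask that the smoothing be small. The growth bound only excludes enormous outputs on very rare inputs. We have not optimized any exponent.

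### 4.2 Main Results

**Definition 4.4 (Vote).** Given an additive model and points $x,x'$ of classes $y\ne y'$, the *vote* of view $\ell$ is

$$\frac1{2M}\big\langle g_\ell(x_\ell)-g_\ell(x'_\ell),\,e_y-e_{y'}\big\rangle .$$

This is the change in log-odds caused by exchanging view $\ell$ alone, as a fraction of the ideal change when all views are exchanged. An ignored view has vote zero. We first show that a mixing distribution with a gap leaves the votes undetermined.

**Theorem 4.5.** In Assumption 4.3, replace the Beta distribution by another distribution symmetric about $1/2$.

1. *(Votes are arbitrary.)* Suppose it gives no mass to some interval of length $1/K$ in $(1/2,1)$. Take any additive $g$ and any vectors $a_{\ell,y}$ with $\sum_\ell a_{\ell,y}=0$. There is an additive $\tilde g$ that equals $g$ on a training input, and satisfies $\tilde g_\ell=g_\ell+a_{\ell,y}$ on a point of class $y$, each with probability at least $1-e^{-1/\sigma}$.
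2. *(One view suffices.)* Suppose the points of its support, together with $0$ and $1$, are $1/K$-separated. There is a model that uses only view 1 and has loss at most $Ke^{-1/\sigma}$. Stochastic gradient descent (SGD) started there makes no update for $e^{1/(2\sigma)}$ steps, with probability at least $1-e^{-1/(2\sigma)}$.

**Proof Sketch.** Every view can tell on which side of the gap $\lambda$ lies, so the branches can exchange step functions without changing their sum.

Both parts apply to ERM with label smoothing, to Midpoint Mixup, and to any fixed $\lambda$. There is no conflict with Chidambaram et al. (2023), whose logits are convex in the input and are not free to form such steps. Standard Mixup behaves very differently.

**Theorem 4.6.** Under Assumption 4.3, let $g$ be any additive model whose loss is within $\sigma^3$ of the infimum over additive models. Each of the following holds with probability at least $1-\sigma^{1/5}$ over fresh points of any given classes.

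1. *(Votes equal weights.)* The vote of every view $\ell$ is $(1\pm1/K)\,W_\ell(y,y')$, and $W_\ell(y,y')\ge K^{-13}$.
2. *(Every view is learned.)* The model classifies $x$ correctly. For every $\ell$, so does the rule that sees only $g_\ell(x_\ell)$ and returns the class with the nearest mean $G_\ell(\cdot)$.
3. *(The model is an ensemble.)* Suppose the data is balanced. Fix $S\subseteq[L]$ and classes $(y_\ell)_{\ell\in S}$, and draw each $x_\ell$ from class $y_\ell$. Then

$$\Big|\sum_{\ell\in S}g_\ell(x_\ell)+\sum_{\ell\notin S}\mathbb E\,g_\ell-M\sum_{\ell\in S}W_\ell\,e_{y_\ell}\Big|\le\sigma^{\alpha/25},$$

where $\mathbb E\,g_\ell$ is the mean of the branch over unmixed data. In particular, the model itself classifies correctly when all but any one of its branches are replaced by their means.

**Proof Sketch.** Along the path from $y'$ to $y$, the slopes of the branches must add up to the slope of $\eta$. To leading order, a branch with slope $v$ incurs variance at least $c_\ell|v|^2$. The cheapest allocation therefore gives view $\ell$ the fraction $w_\ell$. We prove a stable form of this statement for arbitrary measurable branches and integrate it along the path.

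The main step is to show that $\psi_\ell$ is nearly unbiased and efficient for every feature distribution. This holds because demixing makes the estimation problem almost invariant under shifts of $\lambda$.

Part 3 needs some structure on the model, since a general function can be changed on recombined inputs at essentially no cost. A weaker conclusion holds for every architecture.

**Proposition 4.7.** Under Assumption 4.3, no model that ignores a view, additive or not, has loss within $\sigma^3$ of the infimum over all models.

Finally, we turn to training. Consider branches

$$g_\ell(z_\ell)=A_\ell\,\varphi(z_\ell)+B_\ell\,h_\ell(z_\ell),\qquad \varphi(v)=m^{-1/2}\big(\mathrm{ReLU}(\langle\theta_j,v\rangle-\beta_j)\big)_{j\le m}.$$

The $\theta_j$ are uniform on the unit sphere and the $\beta_j$ are uniform on $[-3,3]$. They are drawn independently and then frozen. The encoders $h_\ell$ are arbitrary networks with $|h_\ell|\le K$, and may be updated after each step by any rule that depends on the past.

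**Theorem 4.8.** Under Assumption 4.3, suppose that $d\le C_1$ or that we are in the finite case. Initialize $(A_\ell,B_\ell)_\ell$ anywhere with norm at most $K^{C_1}$. Train these weights by $T$ steps of SGD with step size $T^{-1/2}$, using a fresh mixed example at each step. If $m$ and $T$ are sufficiently large polynomials in $K$, then a uniformly random iterate satisfies all conclusions of Theorem 4.6 with probability at least $1-1/K$.

**Proof Sketch.** The random layer can represent a model with nearly optimal loss. A regret bound shows that SGD competes with this model, whatever the encoders do. In the finite case, we avoid an exponential dependence on $d$ by averaging estimates of $\lambda$ over random projections.

The single-view model of Theorem 4.5 is an allowed initialization. From the same starting point, Midpoint Mixup is stuck for exponential time, while standard Mixup learns every view in polynomial time.

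**Remark 4.9.** Theorem 4.6 also predicts failures. Suppose that, on balanced data, some views are spurious and all point to the same wrong class at test time. Up to the stated error, every near-minimizer follows them exactly when their total weight exceeds $1/2$. Making the branches deeper does not change this.

## 5. Conclusion

We have shown that standard Mixup makes a well-trained additive model use every view, with weights that depend on the data and not on the architecture or initialization. A gap in the mixing distribution destroys this guarantee.

The results have limits. Our cross-entropy theorems need $\tau>0$, $\alpha\le1$ and small noise. We assume conditional independence, so the mirrored coefficients of Chidambaram et al. (2023) are not covered. The training theorem uses fresh samples and a frozen layer, and does not describe how the encoders evolve. The cases of $\tau=0$ and of dependent views remain open.

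## References

- Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- Bates, J. and Granger, C. The combination of forecasts. Operational Research Quarterly, 1969.
- Bishop, C. Training with noise is equivalent to Tikhonov regularization. Neural Computation, 1995.
- Blum, A. and Mitchell, T. Combining labeled and unlabeled data with co-training. COLT, 1998.
- Chidambaram, M. and Ge, R. For better or for worse? Learning minimum variance features with label augmentation. ICLR, 2025.
- Chidambaram, M., Wang, X., Hu, Y., Wu, C., and Ge, R. Towards understanding the data dependency of Mixup-style training. ICLR, 2022.
- Chidambaram, M., Wang, X., Wu, C., and Ge, R. Provably learning diverse features in multi-view data with Midpoint Mixup. ICML, 2023.
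- Dong, K. and Ma, T. First steps toward understanding the extrapolation of nonlinear models to unseen domains. ICLR, 2023.
- Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- Huang, Y., Lin, J., Zhou, C., Yang, H., and Huang, L. Modality competition: What makes joint training of multi-modal network fail in deep learning? (Provably). ICML, 2022.
- Oh, J. and Yun, C. Provable benefit of Mixup for finding optimal decision boundaries. ICML, 2023.
- Oh, J. and Yun, C. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024.
- Pitman, E. The estimation of the location and scale parameters of a continuous population of any given form. Biometrika, 1939.
- Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks. NeurIPS, 2008.
- Tokozume, Y., Ushiku, Y., and Harada, T. Learning from between-class examples for deep sound recognition. ICLR, 2018.
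- Zhang, H., Cisse, M., Dauphin, Y., and Lopez-Paz, D. mixup: Beyond empirical risk minimization. ICLR, 2018.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
- Zou, D., Cao, Y., Li, Y., and Gu, Q. The benefits of Mixup for feature learning. ICML, 2023.

## A. Supporting Lemmas and Calculations

We write $\tilde O(X)$ for a quantity of norm at most $(K/\tau)^CX$, where $C$ is an absolute constant. We choose $C_0$ so large that every such factor is at most $\sigma^{-\alpha/100}$.

A quantity is *negligible* if it is $e^{-\Omega(K^2)}$. By the growth bound and Cauchy–Schwarz, an event of negligible probability contributes negligibly to every expectation below, and we omit such terms. The event $|\xi_\ell|>2K$ is one example.

Let $\rho$ be the Beta density, and set

$$\delta=\sigma^{1/4},\qquad I=[\delta,1-\delta],\qquad r=K^3\sigma .$$

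Since $\alpha\le 1$, $\rho$ is bounded below by a positive constant. On $I$ we have $\rho=O(1/\delta)$ and $\rho'=O(1/\delta^2)$. Also $\mathbb P(\lambda\notin[2\delta,1-2\delta])=O(\sigma^{\alpha/4})$.

We write $\mathbb E_\lambda$ for expectation given $(y,y',\lambda)$. Primes on functions of $\lambda$ denote derivatives. Under $\mathbb E_\lambda$ the views are independent, and

$$z_\ell=u'_\ell+\lambda a_\ell+\zeta_\ell,\qquad a_\ell=u_\ell-u_\ell',\qquad\zeta_\ell=s(\lambda)\sigma_\ell\xi_\ell .$$

Here $s^2=\lambda^2+(1-\lambda)^2\in[1/2,1]$ and $|s'/s|\le1$.

### A.1 Loss and Score Calculations

Let $\Phi(v)=\mathrm{KL}(t\,\|\,\mathrm{softmax}(\eta+v))$ and $H=\mathrm{diag}(t)-tt^\top$. Write $\langle v,v_1\rangle_H=v^\top Hv_1$. Note that $H\eta'=t'=(1-\tau)(e_y-e_{y'})$ does not depend on $\lambda$.

**Lemma A.1.** The function $\Phi$ is convex and $2$-Lipschitz, and its Hessian is at most the identity. Moreover,

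$$\tfrac12e^{-2|v|}|v|_H^2\le\Phi(v)\le\tfrac12e^{2|v|}|v|_H^2,\qquad \Phi(v)\ge\frac{\tau}{15k}|v|\min(|v|,1).$$

*Proof.* With $p=\mathrm{softmax}(\eta+v)$, the gradient is $p-t$ and the Hessian is $\mathrm{diag}(p)-pp^\top$. The quadratic form of the Hessian is a variance under $p$, and each $p_c/t_c$ lies in $[e^{-2|v|},e^{2|v|}]$. Taylor's formula gives the two-sided bound. The last bound follows for $|v|\le1$ from $|v|_H^2\ge(\tau/k)|v|^2$, and for larger $v$ by convexity. $\square$

**Lemma A.2.** Let

$$S_\ell=\frac{\langle a_\ell,\xi_\ell\rangle}{s\sigma_\ell}+\frac{s'}{s}(|\xi_\ell|^2-d).$$

If $f$ has linear growth and $\bar f(\lambda)=\mathbb E_\lambda f(z_\ell)$, then $\bar f'=\mathbb E_\lambda[fS_\ell]$. Also $\mathbb E_\lambda S_\ell=0$ and $\mathbb E_\lambda S_\ell^2\le8/\sigma_\ell^2+2d$.

*Proof.* Given $u_\ell,u'_\ell$, the variable $S_\ell$ is the $\lambda$-derivative of the Gaussian log-density of $z_\ell$. Its two terms are centered and uncorrelated. $\square$

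Under Assumption 4.3, $\mathbb E_\lambda S_\ell^2\le K^3/\sigma^2$, and $S_\ell=\tilde O(1/\sigma)$ outside a negligible event.

### A.2 Estimating the Mixing Weight

Fix $y\neq y'$. Put $n_\ell=\psi_\ell(z_\ell)-\lambda$ and $b_\ell(\lambda)=\mathbb E_\lambda n_\ell$. In this subsection we drop the index $\ell$, except on $\sigma_\ell$. We regard $n$ as a function of $\lambda$ with $(u,u',\xi)$ held fixed.

**Lemma A.3 (Shift Invariance).** Outside a negligible event that does not depend on $\lambda$:

1. $|n|\le r$ on $[0,1]$.
2. $n'=\tilde O(\sigma/\delta)$ on $[\delta/2,1-\delta/2]$.
3. In the finite case, $n=\langle a,\zeta\rangle/|a|^2+\tilde O(\sigma^2)$ on $[\delta/2,1-\delta/2]$.

Consequently, on $[\delta/2,1-\delta/2]$,

$$b'=\tilde O(\sigma/\delta),\quad c'=\tilde O(\sigma^2/\delta),\quad K^{-4}\sigma^2\le c\le K^7\sigma^2,\quad w\ge K^{-12},\quad w'=\tilde O(1/\delta).$$

Furthermore, $W\ge K^{-13}$.

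*Proof.* We work on the event that $|\xi|\le2K$ and that the balls of radius $\sigma_\ell$ around $u$ and $u'$ each have mass at least $e^{-K^2}$ under their class distributions. The unit ball is covered by $(5/\sigma_\ell)^d=e^{O(K\log K)}$ balls of radius $\sigma_\ell/2$, so this event fails with negligible probability.

The estimate $\psi(z)$ is the mean of $\mu$ under a posterior on triples $(\mu,u_1,u_1')$. Relative to $d\mu\,d\pi_y\,d\pi_{y'}$, its density is proportional to

$$p=s(\mu)^{-d}e^{-|R|^2/2},\qquad R=\frac{z-\mu u_1-(1-\mu)u_1'}{s(\mu)\sigma_\ell}.$$

Restricting each of $\mu,u_1,u_1'$ to lie within $\sigma_\ell$ of its true value shows that the normalizing constant is at least

$$\sigma_\ell e^{-2K^2-(2K+3)^2}\ge e^{-7K^2}.$$

Where $|R|>4K$, we have $p\le2^{d/2}e^{-8K^2}$. The posterior is therefore concentrated, up to negligible mass, on the *bulk* $|R|\le4K$.

On the bulk, the candidate and true noiseless mixtures are within $6K\sigma$ of each other. Definition 4.1 then gives $|\mu-\lambda|\le6K^2\sigma$, which proves part 1. For $\lambda\in[\delta/2,1-\delta/2]$, it also gives

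$$|u_1-u|+|u_1'-u'|=\tilde O(\sigma/\delta).\tag{A.1}$$

For part 2, substitute $\mu=\lambda+\nu$, so that $n$ is the posterior mean of $\nu$. Write $a_1=u_1-u_1'$. With $(\nu,u_1,u_1')$ fixed,

$$\partial_\lambda\log p=\frac{s'(\mu)}{s(\mu)}(|R|^2-d)-\frac{\langle R,\ a-a_1+s'(\lambda)\sigma_\ell\xi\rangle}{s(\mu)\sigma_\ell}.$$

By (A.1), this is $\tilde O(1/\delta)$ on the bulk. Elsewhere it is polynomially bounded. The moving endpoints $\mu\in\{0,1\}$ lie outside the bulk, so they contribute negligibly. Hence $n'$ is, up to a negligible term, the posterior covariance of $\nu$ and $\partial_\lambda\log p$. This is $\tilde O(\sigma/\delta)$.

In the finite case, (A.1) forces $(u_1,u_1')=(u,u')$ on the bulk. Let $\hat\lambda=\lambda+\langle a,\zeta\rangle/|a|^2$. The bulk lies in the window $|\mu-\hat\lambda|\le2r$. On this window, replacing $s(\mu)$ by $s(\lambda)$ changes $p$ by a factor $1+\tilde O(\sigma)$ and makes it symmetric about $\hat\lambda$. This proves part 3.

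The bound $|\nabla\psi(z)|\le2(|z|+1)/\sigma_\ell^2$ holds everywhere. We may therefore differentiate $b$ and $c$ under the expectation and discard the negligible event. This gives the bounds on $b'$ and $c'$.

Part 1 gives the upper bound on $c$. Lemma A.2 gives $\mathbb E_\lambda[nS]=1+b'$, so Cauchy–Schwarz gives the lower bound. The bounds on $w$ follow. Finally, $W$ is an average of $w$ that puts mass only $\tilde O(\delta)$ outside $I$. $\square$

Part 1 also shows that $\psi$ is not constant. Thus $c>0$ on all of $[0,1]$, and the weights are well defined.

**Lemma A.4 (Efficiency).** On $I$ we have $b=\tilde O(\sigma^{5/4})$. Moreover, let $\omega$ be a Lipschitz function supported in $I$, with $|\omega|\le1$ and $|\omega'|\le1/\delta$. For any real $f$ satisfying the growth bound,

$$\Big|\int\omega\,\big(\mathrm{Cov}_\lambda(f,\psi)-c\bar f'\big)\,d\lambda\Big|\le\tilde O\Big(\frac{\sigma^2}{\delta}\Big)\int_0^1\mathbb E_\lambda|f-\bar f|\,d\lambda+\tilde O\Big(\frac{\sigma^3}{\delta}\Big)\int_0^1|\bar f'|\,d\lambda,$$

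up to a negligible term.

*Proof.* By the definition of $\psi$, every $F$ of linear growth satisfies

$$\int_0^1\mathbb E_\lambda[F(z)\,n]\,d\lambda=0.\tag{A.2}$$

Let $\omega_0$ be the tent of height one and half-width $\sqrt\sigma$ centered at $\lambda_0\in I$. Take $F=\omega_0(\psi)$. The difference $\omega_0(\psi)-\omega_0(\lambda)$ is at most $r/\sqrt\sigma$, and it vanishes unless $|\lambda-\lambda_0|\le2\sqrt\sigma$. Hence $\int\omega_0b=O(r^2)$. Since $\int\omega_0=\sqrt\sigma$ and $b'=\tilde O(\sigma/\delta)$, we obtain $b(\lambda_0)=\tilde O(\sigma^{3/2}/\delta)=\tilde O(\sigma^{5/4})$.

Next take $F=\omega(\psi)(f-\bar f(\psi))$ in (A.2). This gives

$$\int\mathbb E_\lambda\big[\omega(\psi)(f-\bar f(\lambda))n\big]d\lambda=\int\mathbb E_\lambda\Big[\omega(\psi)\,n\int_\lambda^{\lambda+n}\bar f'(\mu)\,d\mu\Big]d\lambda .$$

On the left, replacing $\omega(\psi)$ by $\omega(\lambda)$ yields $\int\omega\,\mathrm{Cov}_\lambda(f,\psi)$ and the first error term.

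By Fubini, the right side is $\int\bar f'(\mu)\,\mathbb E X(\mu)\,d\mu$, where

$$X(\mu)=\int\omega(\lambda+n(\lambda))\,|n(\lambda)|\,\mathbf 1\{\mu-\lambda\text{ lies between }0\text{ and }n(\lambda)\}\,d\lambda .$$

On the event of Lemma A.3, the integrand vanishes unless $|\lambda-\mu|\le r$ and $\mu$ is within $r$ of $I$. In that range,

$$n(\lambda)=n(\mu)+\tilde O(\sigma^2/\delta),\qquad \omega(\lambda+n(\lambda))=\omega(\mu)+\tilde O(\sigma/\delta).$$

The indicator therefore has integral $|n(\mu)|+\tilde O(\sigma^2/\delta)$, and $X(\mu)=\omega(\mu)n(\mu)^2+\tilde O(\sigma^3/\delta)$. Taking expectations finishes the proof. $\square$

## B. Proofs of Main Results

For $v\in\mathbb R^d$, let $\hat Y_\ell(v)$ be the mixed label of a nearest noiseless mixture in view $\ell$, chosen measurably. Definition 4.1 gives

$$|\hat Y_\ell(z_\ell)-Y|\le2K|\zeta_\ell| .\tag{B.1}$$

### B.1 Proof of Theorem 4.5

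By Gaussian concentration, all views have $|\zeta_\ell|\le1/(5K^2)$ with probability at least $1-e^{-1/\sigma}$. On this event, $|\hat Y_\ell-Y|<1/(2K)$ for every $\ell$.

For part 1, let $p>1/2$ be the midpoint of the gap, and set

$$\tilde g_\ell=g_\ell+\sum_ya_{\ell,y}\mathbf 1\{(\hat Y_\ell)_y>p\}.$$

On the event above, each indicator equals $\mathbf 1\{Y_y>p\}$, both for training inputs and for unmixed points. Both assertions follow.

For part 2, the possible mixed labels are $1/K$-separated. Let $g_1$ round $\hat Y_1$ to the nearest of them and output the corresponding $\eta$. Set the other branches to zero. On the event above the prediction equals the target, so the loss and its gradient vanish. The loss is always at most $K$. A union bound over the steps completes the proof. $\square$

### B.2 Proof of Theorem 4.6

Part I constructs a model with small loss. Part II shows that any model with comparable loss makes almost the same errors, and derives the votes from this. Define

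$$c_*=\Big(\sum_\ell1/c_\ell\Big)^{-1}=w_\ell c_\ell,\qquad J_*=\tfrac12\,\mathbb E\big[\mathbf 1\{y\ne y',\lambda\in I\}\,c_*|\eta'|_H^2\big]=\tilde O(\sigma^2).$$

Let $\Xi=0$ for balanced data, and $\Xi=K^9\tau M^2$ otherwise.

**Part I.** Put $\Delta_\ell(y,y')=\int_0^1w_\ell\eta'\,d\lambda$, so that $\langle\Delta_\ell,e_y-e_{y'}\rangle=2MW_\ell(y,y')$. We define a logit-valued function $V_\ell$ on the edges of the simplex. At the vertices, set

$$V_\ell(e_y)=-M\sum_{c\ne y}W_\ell(y,c)\,e_c .$$

Along the edge $\lambda e_y+(1-\lambda)e_{y'}$, set

$$V_\ell'=w_\ell\eta'+Q_\ell,\qquad Q_\ell=V_\ell(e_y)-V_\ell(e_{y'})-\Delta_\ell(y,y').$$

This is consistent with the vertex values and does not depend on the orientation of the edge. We have $V_\ell'=\tilde O(1)$ everywhere, and $V_\ell''=\tilde O(1/\delta)$ on $[\delta/2,1-\delta/2]$.

**Claim B.1.** We have $\sum_\ell Q_\ell=0$, $\sum_\ell V_\ell=\eta$, and $|Q_\ell|_H^2\le16\tau M^2$. For balanced data, $Q_\ell=0$ and $\Delta_\ell=MW_\ell(e_y-e_{y'})$.

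*Proof.* Modulo $\mathbf 1$, we have $\sum_\ell V_\ell(e_y)=Me_y$ and $\sum_\ell\Delta_\ell=M(e_y-e_{y'})$. This gives the two identities.

By construction, $\langle Q_\ell,e_y-e_{y'}\rangle=0$, so coordinates $y$ and $y'$ of $Q_\ell$ agree. With the representatives used above, all coordinates are at most $2M$ in absolute value. The remaining classes have total target mass at most $\tau$. This bounds the variance $|Q_\ell|_H^2$.

If $k=2$, every logit vector is a multiple of $e_y-e_{y'}$, which gives the last assertion. In the other balanced case, comparing the pairs $(y,y')$ and $(y',y)$ shows that $w_\ell(\lambda)=w_\ell(1-\lambda)$. The two nonzero coordinates of $\int w_\ell(\log t)'$ are then opposite, with the same conclusion. $\blacksquare$

Call an additive model *efficient* if its branches are $\tilde O(1)$ everywhere and, outside a negligible event, they satisfy

$$g_\ell(z_\ell)-V_\ell(Y)=\begin{cases}\tilde O(\sigma^2)&\text{if }y=y',\\ V_\ell'(\lambda)\,n_\ell+\tilde O(\sigma^2/\delta)&\text{if }y\ne y',\ \lambda\in I,\\ \tilde O(\sigma)&\text{otherwise.}\end{cases}$$

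**Claim B.2.** An efficient model exists. Every efficient model has $J\le J_*+\Xi\sigma^2+\tilde O(\sigma^{2+\alpha/4})$.

*Proof.* Define $T_\ell(z_\ell)$ by modifying $\hat Y_\ell(z_\ell)$ as follows. If it is within $r$ of a vertex, replace it by that vertex. Otherwise it lies on a unique edge. Replace its coordinate on that edge by the corresponding $\psi_\ell(z_\ell)$, provided that this changes the coordinate by at most $2r$.

By (B.1) and Lemma A.3, outside a negligible event $T_\ell$ is within $\tilde O(\sigma)$ of $Y$. It equals $Y$ when $y=y'$, and it has coordinate $\psi_\ell$ on the correct edge when $y\ne y'$ and $\lambda\in I$. Taylor's formula shows that $g^*_\ell=V_\ell\circ T_\ell$ is efficient.

For any efficient model, the first and third cases contribute $\tilde O(\sigma^{2+\alpha/4})$ to $J$. In the second case, Lemma A.1, independence of the views, and $b_\ell=\tilde O(\sigma^{5/4})$ bound the conditional loss by

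$$\tfrac12\sum_\ell c_\ell|V_\ell'|_H^2+\tilde O(\sigma^{5/2}).$$

Since $c_\ell w_\ell=c_*$ and $\sum_\ell Q_\ell=0$,

$$\sum_\ell c_\ell|V_\ell'|_H^2=c_*|\eta'|_H^2+\sum_\ell c_\ell|Q_\ell|_H^2 .$$

The last sum is at most $2\Xi\sigma^2$, by Claim B.1 and Lemma A.3. $\blacksquare$

It now suffices to prove the conclusions of the theorem for every additive $g$ with

$$J(g)\le J_*+\gamma\sigma^2,\qquad\gamma=K^2\Xi+\sigma^{\alpha/10}.\tag{B.2}$$

Assumption 4.3 ensures that $\gamma\le K^{-40}$.

**Part II.** Let $g$ be additive with $J(g)=\tilde O(\sigma^2)$. Split its error $D=g(z)-\eta$ as $D^\circ+D^\bullet$, where $D^\circ=D\,\mathbf 1\{|D|\le\sqrt\sigma\}$. Lemma A.1 gives

$$\tfrac12\mathbb E|D^\circ|_H^2\le J(g)+\tilde O(\sigma^{5/2}),\qquad\mathbb E|D^\circ|^2=\tilde O(\sigma^2),\qquad\mathbb E|D^\bullet|=\tilde O(\sigma^{3/2}).\tag{B.3}$$

Since $\rho$ is bounded below, the last two bounds also hold for each pair of classes with $\mathbb E$ replaced by $\int_0^1\mathbb E_\lambda\,d\lambda$.

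Let $\bar g_\ell=\mathbb E_\lambda g_\ell$. By independence, $g_\ell-\bar g_\ell=\mathbb E_\lambda[D\mid z_\ell]-\mathbb E_\lambda D$. Together with Lemma A.2, this gives

$$\mathbb E_\lambda|g_\ell-\bar g_\ell|\le2\,\mathbb E_\lambda|D|,\qquad\bar g_\ell'=\mathbb E_\lambda[DS_\ell].\tag{B.4}$$

In particular, $\int\mathbb E_\lambda|g_\ell-\bar g_\ell|\,d\lambda=\tilde O(\sigma)$ and $\int|\bar g_\ell'|\,d\lambda=\tilde O(1)$.

Define the *ideal error*

$$D^*=\mathbf 1\{y\ne y',\lambda\in I\}\ \eta'\sum_\ell w_\ell(n_\ell-b_\ell).$$

**Claim B.3.** $\ \tfrac12\mathbb E|D^\circ-D^*|_H^2\le J(g)-J_*+\tilde O(\sigma^{2+\alpha/8})$.

*Proof.* Independence gives $\tfrac12\mathbb E|D^*|_H^2\le J_*$. By (B.3), it is enough to prove that

$$\mathbb E\langle D^\circ,D^*\rangle_H=2J_*+\tilde O(\sigma^{2+\alpha/8}).$$

Let $\chi$ be the piecewise linear cutoff that vanishes outside $I$ and equals one on $[2\delta,1-2\delta]$. Inserting $\chi(\lambda)$ into the expectation costs $\tilde O(\sigma^{2+\alpha/8})$, by Cauchy–Schwarz. Replacing $D^\circ$ by $D$ then costs $\tilde O(\sigma^{5/2})$.

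Fix $y\ne y'$ and put $f_\ell=\langle t',g_\ell\rangle$. Using $H\eta'=t'$ and independence, and then Lemma A.4,

$$\int\chi\rho\,\mathbb E_\lambda\langle D,D^*\rangle_H\,d\lambda=\sum_\ell\int\chi\rho w_\ell\,\mathrm{Cov}_\lambda(f_\ell,\psi_\ell)\,d\lambda=\int\chi\rho\,c_*\sum_\ell\bar f_\ell'\,d\lambda+\tilde O(\sigma^3/\delta^2).$$

The lemma is applied to a multiple of $\chi\rho w_\ell$, which has size $\tilde O(1/\delta)$ and slope $\tilde O(1/\delta^2)$.

Every view now has the same coefficient $c_*$, so only the sum of the slopes matters. That sum is

$$\sum_\ell\bar f_\ell'=|\eta'|_H^2+\frac{d}{d\lambda}\mathbb E_\lambda\langle t',D\rangle .$$

Integrate the last term by parts. Since $(\chi\rho c_*)'=\tilde O(\sigma^2/\delta^2)$, it contributes $\tilde O(\sigma^3/\delta^2)=\tilde O(\sigma^{5/2})$. The first term, averaged over pairs of classes, contributes $2J_*+\tilde O(\sigma^{2+\alpha/4})$. $\blacksquare$

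One consequence is that every additive model satisfies

$$J(g)\ge J_*-\tilde O(\sigma^{2+\alpha/8}).\tag{B.5}$$

From now on, assume (B.2).

**Claim B.4.** The vector $E_\ell=G_\ell(y)-G_\ell(y')-\Delta_\ell(y,y')$ satisfies $E_\ell=\tilde O(\sqrt\gamma)$ and $|\langle E_\ell,e_y-e_{y'}\rangle|\le K^{-16}M$.

*Proof.* On $I$ we have $\mathbb E_\lambda[D^*S_\ell]=w_\ell\eta'(1+b_\ell')$. Integrating the second identity in (B.4) over $[0,1]$ therefore gives

$$E_\ell=\int_0^1\mathbb E_\lambda[(D^\circ-D^*)S_\ell]\,d\lambda+\tilde O(\sigma^{1/4}).$$

The remainder accounts for $D^\bullet$, for $b_\ell'$, and for the part of $\Delta_\ell$ outside $I$.

By Claim B.3, $\int\mathbb E_\lambda|D^\circ-D^*|_H^2\,d\lambda=O(K^2\gamma\sigma^2)$. Cauchy–Schwarz and $\mathbb E_\lambda S_\ell^2\le K^3/\sigma^2$ give the first bound.

For the second bound, use

$$\langle v,e_y-e_{y'}\rangle^2\le\Big(\frac1{t_y}+\frac1{t_{y'}}\Big)|v|_H^2,\qquad\int_0^1\Big(\frac1{t_y}+\frac1{t_{y'}}\Big)d\lambda\le4M .$$

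These give $|\langle E_\ell,e_y-e_{y'}\rangle|\le K^3\sqrt{M\gamma}+\tilde O(\sigma^{1/4})\le K^{-16}M$. $\blacksquare$

**Claim B.5.** We have $\mathbb E\big[|g_\ell(x_\ell)-G_\ell(y)|\ \big|\ y\big]=\tilde O(\sqrt\sigma)$ and $\sum_\ell G_\ell(y)=Me_y+\tilde O(\sqrt\sigma)$.

*Proof.* Fix $y'\ne y$. Averaging (B.3) over the interval $[1-\sigma/K^3,1]$ produces a $\lambda$ in it with $\mathbb E_\lambda|D|=\tilde O(\sqrt\sigma)$.

Given $u_\ell,u_\ell'$, compare the density of $x_\ell$ with the density of $z_\ell$ at this $\lambda$. At a point $u_\ell+\sigma_\ell\xi$ with $|\xi|\le2K$, the logarithm of their ratio is

$$d\log s+\frac{|\xi+(1-\lambda)a_\ell/\sigma_\ell|^2}{2s^2}-\frac{|\xi|^2}2\le1 .$$

Here we used $|(1-\lambda)a_\ell/\sigma_\ell|\le2/K^2$ and $1-2\sigma/K^3\le s^2\le1$.

This change of measure and (B.4) give

$$\mathbb E\big[|g_\ell(x_\ell)-\bar g_\ell(\lambda)|\ \big|\ y\big]=\tilde O(\sqrt\sigma).$$

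Both assertions follow, because $\sum_\ell\bar g_\ell(\lambda)=\eta+\mathbb E_\lambda D=Me_y+\tilde O(\sqrt\sigma)$. $\blacksquare$

We can now conclude. By Claim B.5 and Markov's inequality, with probability at least $1-\sigma^{1/5}$ every branch output in question is within $\sigma^{1/4}$ of its class mean.

Part 1 of the theorem follows from Claim B.4 and $W_\ell\ge K^{-13}$. The same bounds give $|G_\ell(y)-G_\ell(y')|\ge K^{-13}$. Together with Claim B.5, this proves part 2.

For balanced data, $\gamma=\sigma^{\alpha/10}$, and Claims B.1 and B.4 give

$$G_\ell(y)-G_\ell(y')=MW_\ell(e_y-e_{y'})+\tilde O(\sigma^{\alpha/20}).$$

Averaging over $y'$ yields $G_\ell(y)=\mathbb E g_\ell+MW_\ell e_y+\tilde O(\sigma^{\alpha/20})$ modulo $\mathbf 1$. Averaging Claim B.5 over $y$ yields $\sum_\ell\mathbb Eg_\ell=\tilde O(\sqrt\sigma)$. This proves part 3. $\square$

### B.3 Proof of Theorem 4.8

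**Claim B.6.** There is an additive model with $J\le J_*+\Xi\sigma^2+\tilde O(\sigma^{2+\alpha/4})$ whose branches have the form $\mathbb E_\theta f_\theta(\langle\theta,z_\ell\rangle)$. Here $\theta$ is uniform on the sphere, and $f_\theta$ and its first two derivatives are bounded by $\mathrm{poly}(K)$.

*Proof.* We use a Fourier representation as in Barron (1993). Let $q$ be a constant, and let $F$ be a measurable function on $\mathbb R^q$ whose size and support radius are polynomial in $K$. Convolve it with a smooth probability density supported in the ball of radius $\sigma^5$.

The Fourier transform of the result is bounded by $\mathrm{poly}(K)(1+|\cdot|)^{-q-3}$. Fourier inversion in polar coordinates therefore expresses it in the required form on $\mathbb R^q$.

*Bounded dimension.* If $d\le C_1$, apply this to $g^*_\ell\mathbf 1\{|z_\ell|\le3\}$. Shifting each view by at most $\sigma^5$ changes the conditional law of $z$ by $\tilde O(\sigma^4)$ in total variation. By Jensen's inequality, the smoothing increases the loss by at most $\tilde O(\sigma^4)$.

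*The finite case.* Fix a view and let $\Pi$ be a $q\times d$ standard Gaussian matrix, with $q=\lceil4C_1\rceil+8$. Call $\Pi$ *good* if $\|\Pi\|\le K$ and $|\Pi v|\ge|v|/K$ on the span of every four features.

In a $q\times4$ Gaussian matrix, the distance from each column to the span of the others has law $\chi_{q-3}$. The smallest singular value is at least half the least of these distances, so it is below $1/K$ with probability $O(K^{3-q})$. By a union bound, $\Pi$ is good with probability at least $1-\sigma^4$.

For good $\Pi$ and $v\in\mathbb R^q$, let $T^\Pi(v)$ be the label of the nearest projected noiseless mixture, rounded to a vertex if it is within $K^6\sigma$ of one. Suppose $|v-\Pi\bar z|\le r$, where $\bar z$ is a noiseless mixture with label $Y$. Definition 4.1 shows that $T^\Pi(v)=Y+\tilde O(\sigma)$, with equality when $y=y'$.

If $y\ne y'$ and $\lambda\in I$, the argument for (A.1) shows that the nearest mixture uses the true pair of features. Its coordinate is then

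$$\lambda+\langle\Pi a,v-\Pi\bar z\rangle/|\Pi a|^2 .$$

Let $F_\Pi$ be the smoothing of $(V_\ell\circ T^\Pi)\mathbf 1\{|v|\le3K\}$, and set $F_\Pi=0$ if $\Pi$ is not good. Define $g_\ell(z_\ell)=\mathbb E_\Pi F_\Pi(\Pi z_\ell)$. We check that this model is efficient.

When $|\xi|\le2K$ we have $|\Pi\zeta|\le r-\sigma^5$, so the estimates above apply throughout the smoothing ball. This gives the first and third cases of efficiency.

For the second case, let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $a$. Then

$$\frac{\langle\Pi a,\Pi\zeta\rangle}{|\Pi a|^2}=\frac{\langle a,\zeta\rangle}{|a|^2}+\frac{\langle\Pi a,\Pi\zeta_\perp\rangle}{|\Pi a|^2}.$$

The first term is $n_\ell+\tilde O(\sigma^2)$ by Lemma A.3. The vectors $\Pi a$ and $\Pi\zeta_\perp$ are independent, so the second term has mean zero and variance $\tilde O(\sigma^2)$ over $\Pi$. Restricting to good $\Pi$ changes its mean by $\tilde O(\sigma^3)$. Taylor's formula now gives efficiency, and Claim B.2 bounds the loss.

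Finally, for each unit vector $\theta\in\mathbb R^q$, the direction of $\Pi^\top\theta$ is uniform, and its length is at most $K$ when $\Pi$ is good. Conditioning on this direction puts $g_\ell$ in the required form. $\blacksquare$

Let $\kappa$ be a smooth cutoff that equals one on $[-2,2]$ and is supported in $(-3,3)$. For $|v|\le2$,

$$f(v)=\int_{-3}^3(\kappa f)''(\beta)\,\mathrm{ReLU}(v-\beta)\,d\beta .$$

On the ball of radius 2, each branch in Claim B.6 thus equals $\mathbb E_{\theta,\beta}[p_\ell(\theta,\beta)\mathrm{ReLU}(\langle\theta,z_\ell\rangle-\beta)]$, with $|p_\ell|\le\mathrm{poly}(K)$. Inputs leave this ball with negligible probability.

Following Rahimi & Recht (2008), let $A^*_\ell$ have columns $m^{-1/2}p_\ell(\theta_j,\beta_j)$, and let $B_\ell^*=0$. Call these weights $\Theta^*$. Their norm is polynomial in $K$, uniformly in $m$. The root mean square sampling error is $\mathrm{poly}(K)/\sqrt m$. Since $\Phi$ is Lipschitz, for large enough $m$,

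$$\mathbb E J(\Theta^*)\le J_*+\Xi\sigma^2+\tilde O(\sigma^{2+\alpha/4}).$$

This loss does not depend on the encoders.

At each step $i$, the sample loss $\mathcal L_i$ is convex in the output weights $\Theta$, and $\mathbb E|\nabla\mathcal L_i|^2\le K^4$. As in Zinkevich (2003), convexity gives

$$\mathcal L_i(\Theta_i)-\mathcal L_i(\Theta^*)\le\frac{\sqrt T}2\big(|\Theta_i-\Theta^*|^2-|\Theta_{i+1}-\Theta^*|^2\big)+\frac{|\nabla\mathcal L_i(\Theta_i)|^2}{2\sqrt T}.$$

Sum over $i$ and take expectations. Each sample is independent of the model on which it is used. A uniformly random iterate $g$ therefore satisfies

$$\mathbb EJ(g)\le\mathbb EJ(\Theta^*)+\mathrm{poly}(K)/\sqrt T .$$

Outside a negligible event, all iterates have polynomial norm, so (B.5) applies to them. Markov's inequality, applied to the nonnegative difference between the two sides of (B.5), shows that (B.2) holds with probability at least $1-1/K$. Part II of Section B.2 completes the proof. $\square$

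## C. Proofs of Auxiliary Results

### C.1 Proofs of Propositions 3.2 and 3.3

For Proposition 3.2, we have $\mathbb E_\lambda P(z_\ell)=Y$, and $P(z_\ell)$ is conditionally independent of $g(z)$. The loss of $(1-p)g+pP$ is therefore $(1-p)^2J_{\rm sq}(g)+p^2J_{\rm sq}(P)$. Minimize over $p$. $\square$

For Proposition 3.3, the model $(g+\tilde g)/2$ is additive. The parallelogram law thus gives $\mathbb E|g-\tilde g|^2\le4\epsilon$. Let $f=g_\ell-\tilde g_\ell$. Conditional variances add over the views, so

$$\int_0^1\mathbb E_\lambda|f-\bar f|^2\,d\lambda\le4\epsilon k^2/\rho_0 .$$

By Lemma A.2, $|\bar f'|^2\le(8/\sigma_\ell^2+2d)\,\mathbb E_\lambda|f-\bar f|^2$. Integrating and applying Cauchy–Schwarz bounds $|\bar f(1)-\bar f(0)|^2$ as claimed.

For the last assertion, obtain $\tilde g$ by exchanging the two branches of $g$ through the linear map. This leaves the loss unchanged. $\square$

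### C.2 Proof of Proposition 4.7

Let $g$ ignore view $\ell$, and write $J=J(g)$ and $D=g-\eta$. We first show that $\sigma^2=\tilde O(J)$. We may assume $J\le\sigma^2$, in which case Lemma A.1 gives $\mathbb E|D|=\tilde O(\sqrt J)$.

Fix $y\ne y'$ and let $\omega(\lambda)=\min(\lambda,1-\lambda)$. As in Lemma A.2, the derivative of $\mathbb E_\lambda g$ is $\mathbb E_\lambda[D\sum_jS_j]$. Integration by parts gives

$$\int\omega\eta'\,d\lambda=\int\omega\,\mathbb E_\lambda\Big[D\sum_jS_j\Big]d\lambda+\int\omega'\,\mathbb E_\lambda D\,d\lambda=\tilde O(\sqrt J/\sigma).$$

The inner product of the left side with $e_y-e_{y'}$ is at least $1/2$. Hence $\sigma^2=\tilde O(J)$.

Now let $g^1$ output the ideal logits for the label $T_\ell(z_\ell)$ constructed in Claim B.2, and put $D_1=g^1-\eta$. By that construction and Lemma A.4,

$$\mathbb E|D_1|^2=\tilde O(\sigma^2),\qquad\mathbb E|\mathbb E_\lambda D_1|^2=\tilde O(\sigma^{2+\alpha/4}).$$

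The errors $D$ and $D_1$ are conditionally independent. Lemma A.1 implies $|\nabla\Phi|^2\le2\Phi$ and $\Phi((1-p)D)\le(1-p)\Phi(D)$ for $p\in[0,1]$. Expanding $\Phi$ around $(1-p)D$ gives

$$J\big((1-p)g+pg^1\big)\le(1-p)J+p\sqrt{2J}\,\tilde O(\sigma^{1+\alpha/8})+p^2\tilde O(\sigma^2)\le J-\tfrac p2J+p^2\tilde O(\sigma^2).$$

Take $p=(\tau/K)^C$ for a large enough absolute constant $C$. The loss then decreases by at least $pJ/4$, which exceeds $\sigma^3$. $\square$
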